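# Autarky by Scheduling with Few Jobs: Lower Bounds for Two Energy Values and for Batteries

Claude

*Autonomous unpublished manuscript*

**Abstract.** *Autarky by Scheduling* asks whether $n$ non-preemptive jobs with time windows can be powered by a forecast energy supply and a battery. Bredereck, Fluschnik, and Heeger solve it by trying all $\phi^n$ schedules, where $\phi$ is the maximum flexibility. Without a battery, they try all job orders instead. We examine how much of this enumeration is avoidable.

Without a battery and with one energy value, we give an $11^n\cdot\mathrm{poly}$-time algorithm. We also give a linear program of that size for the convex hull of the feasible schedules in start-time variables. With any two fixed energy values, such a linear program can need $2^{\Omega(n\log n)}$ inequalities, even for polynomially many time steps. With a battery and $\phi$ at least a suitable polynomial in $n$, it can need $\phi^{\Omega(n)}$ inequalities, even for one energy value. Both lower bounds are unconditional and tight up to the constant in the exponent. For arbitrary algorithms, we show that time $2^{o(n\log n)}\cdot\mathrm{poly}$ for two energy values and no battery would refute the Exponential Time Hypothesis.

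## 1 Introduction

A household with solar panels can avoid drawing external energy by moving its appliances to sunny hours or by storing energy in a battery. Bredereck et al. [6] formalized this task as Autarky by Scheduling (AbS). It is NP-hard for constant values of nearly all their parameters. The main exception is the number $n$ of jobs, which is small in a household.

For few jobs, they give two algorithms. The first tries all $\phi^n$ schedules [6, Observation 11]. The second assumes that there is no battery and tries all orders of the jobs, in $2^{O(n\log n)}\cdot\mathrm{poly}$ time [6, Theorem 12]. For experiments, they use a time-indexed integer linear program (ILP).

In many sequencing problems, dynamic programming over subsets replaces $n!$ by $2^{O(n)}$. Such a dynamic program often also yields an exact linear program (LP). It is therefore natural to ask whether this is possible for AbS.

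**Our Contributions.** The answer depends on the number of distinct job energies and on the battery (see Table 1). We write $\mathrm{xc}$ for the least number of inequalities in an LP that describes the convex hull of the feasible schedules. The LP uses the start-time variables of the ILP and any number of further variables.

| Setting | Upper bound on xc | Worst-case lower bound on xc | Time to decide AbS |
|---|---|---|---|
| No battery, one energy value | $11^n\cdot\mathrm{poly}$ (Thm. 2) | | $11^n\cdot\mathrm{poly}$ (Thm. 2) |
| No battery, two or more energy values | $2^{O(n\log n)}\cdot\tau$ (Prop. 6) | $2^{\Omega(n\log n)}$ (Thm. 8) | $2^{O(n\log n)}\cdot\mathrm{poly}$ [6], optimal under ETH (Cor. 5) |
| Battery, one or more energy values | $\phi^n$ (Obs. 1) | $\phi^{\Omega(n)}$ for large $\phi$ (Thm. 9) | $\phi^n\cdot\mathrm{poly}$ [6] |

*Table 1: Overview. Here $\tau$ is the number of time steps and ETH is the Exponential Time Hypothesis. The bounds on xc use no complexity assumption.*

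The second row is our main result. Its hard instances have one resource, no precedence constraints, and, for example, only the energies 1 and 2. One construction gives both of its lower bounds. The LP bound holds for polynomial $\tau$, whereas the running-time bound uses $\tau=2^{O(\sqrt n\log n)}$.

Statements marked (⋆) are proved in full in the appendix.

## 2 Preliminaries

We write $[n]=\{1,\dots,n\}$. Logarithms are binary. The *extension complexity* $\mathrm{xc}(P)$ of a polytope $P$ is the least number of inequalities in a linear system whose solution set maps affinely onto $P$. Equations are not counted. Projecting $P$ does not increase $\mathrm{xc}(P)$.

We use the following known facts.

- **(F1)** There is a family of $\mathrm e^n n^{O(\log n)}\log\nu$ maps $[\nu]\to[n]$ such that every set of at most $n$ elements is mapped injectively by one of them. It is computable in time linear in its size and polynomial in $\nu$ [20].
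- **(F2)** For polytopes $P_i$, we have $\mathrm{xc}(\mathrm{conv}\bigcup_i P_i)\le\sum_i(\mathrm{xc}(P_i)+1)$ [3].
- **(F3)** Under ETH, 3-Coloring on $m$-vertex graphs of maximum degree four has no $2^{o(m)}$-time algorithm [8, Lemma 1].
- **(F4)** There is $\varepsilon\in(0,1)$ with the following property. For all large even $K$, some cubic graph with $K$ vertices and $M=3K/2$ edges keeps a component of more than $K/2$ vertices whenever fewer than $\varepsilon M$ edges are deleted. Indeed, there are cubic graphs with edge expansion at least a constant $h>0$ [5]. Cutting one into components of size at most $K/2$ takes at least $hK/2$ edges.
- **(F5)** *Janson's inequality* [13, Theorem 2.14]. Let $Y$ be a random set that contains elements independently, and let $\mathcal S$ be a family of nonempty sets. Put $\mu=\sum_{S\in\mathcal S}\Pr[S\subseteq Y]$. Put $\Delta=\sum\Pr[S\cup S'\subseteq Y]$, summed over all ordered pairs of intersecting members, including $S=S'$. Then $Y$ contains no member of $\mathcal S$ with probability at most $\exp(-\mu^2/(2\Delta))$.

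## 3 Model, Problem Definition, and Parameters

**The Model.** We use the model of [6]. The input lists a forecast $F(t)\in\mathbb Q$ for every time step $t\in[\tau]$. Job $j\in[n]$ has a release date $r_j$, a deadline $d_j$, a length $\ell_j$, and an energy $e_j>0$ per time step.

A schedule $\pi$ picks a start $\pi(j)$ from the *seat* $S_j=\{r_j,\dots,d_j-\ell_j+1\}$. The job is then active in steps $\pi(j),\dots,\pi(j)+\ell_j-1$. We say that it *ends* at time $\pi(j)+\ell_j$. Let $D_\pi(t)$ be $F(t)$ minus the total energy of the jobs active at $t$.

A battery has an initial level $b_0$, a capacity $b_c$, a loading speed $b_\ell$, and two efficiencies. We only need lossless batteries. Their level satisfies $B_\pi(1)=b_0$ and
$$B_\pi(t+1)=\min\{b_c,\;B_\pi(t)+\min\{b_\ell,D_\pi(t)\}\}.$$
A schedule is *feasible* if $B_\pi(t)\ge0$ for all $t\in[\tau+1]$. Without a battery, this means that $D_\pi(t)\ge 0$ for all $t\in[\tau]$.

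**Problem 1** (Autarky by Scheduling (AbS)). Decide whether a given instance $I$ has a feasible schedule.

**Further Parameters.** The flexibility is $\phi=\max_j|S_j|$. We encode a schedule by the 0/1 vector $z$ with $z_{j,t}=1$ if and only if $\pi(j)=t$. These are the start variables of the ILP in [6]. Let $P(I)$ be the convex hull of the feasible schedules, and let $\mathrm{xc}(I)=\mathrm{xc}(P(I))$. Using one nonnegative variable per feasible schedule gives the following bound.

**Observation 1.** *Every instance satisfies $\mathrm{xc}(I)\le\phi^n$.*

## 4 Related Work

**Energy Scheduling.** Without a battery and with one energy value, AbS is scheduling with time windows on a time-varying number of identical machines. Van Bevern et al. [4] study the parameterized complexity when this number does not vary. Fagnon et al. [9] and Kumar et al. [15] recently gave hardness and approximation results for other battery models. We know of no earlier lower bound for AbS that is superexponential in $n$.

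**Running-Time Lower Bounds.** Bringmann et al. [7] prove tight conditional bounds for pseudopolynomial algorithms for bin packing and multi-machine scheduling. Bounds of the form $2^{\Omega(n\log n)}$ were developed by Lokshtanov et al. [16] and Cygan et al. [8]. From the latter, we take the ideas of grouping a 3-Coloring instance and of guessing how often each value occurs.

Jansen [12] reports recent claims of subexponential algorithms for 3-SAT that still await full verification. If they are correct, ETH is false and Corollary 5 is void. We therefore state the underlying reduction separately (Theorem 4). Our other results are unaffected.

**Sizes of Linear Programs.** Lower bounds on extension complexity go back to Yannakakis [23] and Fiorini et al. [10]. For makespan scheduling, Tiwary et al. [22] prove a $2^{\Omega(n)}$ bound for the configuration polytope.

Our Lemma 7 is a lifting argument in the tradition of Göös et al. [11]. Kothari et al. [14] obtain bounds of this kind for constraint satisfaction. We need a version for arbitrary dense sets of assignments, and we prove it directly. The use of spread families in lifting is due to Lovett et al. [17], and treating such families with Janson's inequality follows Rossman [21].

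## 5 A Single-Exponential Case

If all jobs have the same energy, enumerating job orders is unnecessary.

**Theorem 2** (⋆). *AbS without battery and with one energy value is solvable deterministically in $11^n\cdot\mathrm{poly}(|I|)$ time. Moreover, $\mathrm{xc}(I)\le 11^n\cdot\mathrm{poly}(n,\tau)$.*

*Proof sketch.* Slice the forecast horizontally into *slots*, each of which can power one job at a time. Every feasible schedule splits into chains of jobs. Each chain runs from the beginning of one slot to the end of a possibly different slot, and the chains permute at most $n$ slots. We trace the cycles of this permutation by dynamic programming and keep the slots distinct by color coding [2]. ◀

## 6 Hardness Results

With a second energy value, one job can wait for two chains and then release two chains. We use this to simulate the following problem.

**Problem 2** (Word Agreement). We are given a set $V$ of *players*, an alphabet $\Sigma=\{0,\dots,q-1\}$ with $q\ge2$, involutions $\mu_1,\dots,\mu_k$ of $V$, and lists $W_v\subseteq\Sigma^k$. A *solution* picks a word $x_v\in W_v$ for each player such that $x_{v,p}=x_{\mu_p(v),p}$ for all $v$ and $p$.

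The *profile* of a solution is $(U_1,\dots,U_k)$, where $U_p$ is the multiset $\{x_{v,p}:v\in V\}$. There are at most $2^{(|V|+q)k}$ possible profiles. Let $\mathrm{val}(x)=\sum_{p}x_p(2q)^p$.

**Lemma 3** (⋆). *Fix rationals $0<a<b$. Given a Word Agreement instance and a possible profile, one can construct in time polynomial in $|V|(2q)^k$ an AbS instance without battery that has these properties.*

1. *All energies lie in $\{a,b\}$, $n=\Theta(|V|k)$, and $\tau=O(|V|k(2q)^{k+2})$.*
2. *Each player $v$ has a designated job, its* filter. *Some feasible schedule starts every filter exactly $s_v$ steps after its release if and only if some solution with the given profile has $\mathrm{val}(x_v)=s_v$ for all $v$.*

*Proof sketch.* A player picks its $p$-th symbol by taking one job from a shared pool. This job delays the player's chain by the symbol times $(2q)^p$. The newest symbol thus dominates the accumulated delay, so two players can compare symbols by comparing delays approximately. At the end, the forecast admits only delays that encode a listed word. A volume argument excludes idling. ◀

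A constant number of jobs thus carries one symbol, that is, $\log q$ bits. Taking $q$ polynomial in $n$ gives the next result.

**Theorem 4** (⋆). *Fix $0<a<b$, and let $g$ be nondecreasing. Suppose that AbS without battery and with energies in $\{a,b\}$ is solvable in $2^{g(n)}\cdot\mathrm{poly}(|I|)$ time. Then 3-Coloring on $m$-vertex graphs of maximum degree four is solvable in time $2^{g(O(m/\log m))+O(m/\log m)}$.*

Hence, extending Theorem 2 to two energy values would solve this 3-Coloring problem in $2^{O(m/\log m)}$ time. By (F3), we also obtain the following.

**Corollary 5.** *Under ETH, AbS without battery has no $2^{o(n\log n)}\cdot\mathrm{poly}(|I|)$-time algorithm, even for any two fixed distinct energy values.*

## 7 Linear Programs

### 7.1 An Upper Bound

Enumerating orders has an LP counterpart. It rests on the integrality of time-indexed formulations with only temporal constraints (see [19]).

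**Proposition 6** (⋆). *Every instance without battery satisfies $\mathrm{xc}(I)\le(2n)!\cdot O(n\tau)$.*

### 7.2 Unconditional Lower Bounds

Let $G=(V,E)$ be a graph from (F4), with $K$ vertices and $M$ edges, and put $c=\lceil16/\varepsilon\rceil$. A *labeling* is a map $x\colon E\to\{0,\dots,N-1\}$. The *view* of a vertex is the restriction of $x$ to its three edges.

We encode $x$ by the 0/1 vector that has one coordinate for each vertex and each possible view, indicating the views that occur. For a set $X$ of labelings, let $Q(X)$ be the convex hull of these vectors.

**Lemma 7** (⋆). *Let $K$ be sufficiently large, $N\ge M^c$, and $|X|\ge(N/M)^M$. Then $\mathrm{xc}(Q(X))\ge N^{\varepsilon M/4}$.*

The views form a Word Agreement instance with words of constant length. Lemma 3 therefore transfers the bound to AbS.

**Theorem 8** (⋆). *Fix $0<a<b$. For infinitely many $n$, there is an instance without battery, with $n$ jobs, energies in $\{a,b\}$, and $\tau=n^{O(1)}$, such that $\mathrm{xc}(I)=2^{\Omega(n\log n)}$.*

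With a battery, one job can carry arbitrarily many bits, and a single energy value suffices.

**Theorem 9** (⋆). *There is $\gamma>0$ such that the following holds for all large odd $n$ and all integers $N\ge n^{2c}$. Some instance with $n$ jobs of equal energy and a lossless battery has $\phi=N^3$, $\tau\le2n\phi$, numbers of $O(n\log\phi)$ bits, and $\mathrm{xc}(I)\ge\phi^{\gamma n}$. In particular, no bound of the form $\mathrm{xc}(I)\le f(n)\cdot|I|^{o(n)}$ holds for AbS.*

**Remark 10.** These bounds apply to every strengthening of the ILP of [6], with external energy set to zero, whose relaxation projects onto $P(I)$. They also apply to dynamic programs that generate exactly the feasible schedules as paths in an acyclic graph, as ours in Theorem 2 does. Such a program gives an LP with one inequality per arc (cf. [18]). The bounds do not cover methods that discard some feasible schedules.

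## 8 Conclusion

Without a battery, a second energy value raises the size of exact LPs from $2^{O(n)}$ to $2^{\Theta(n\log n)}$, up to polynomial factors in $\tau$. With a battery and large flexibility, listing all schedules is optimal for such LPs up to the constant in the exponent.

**Running Times.** Does Theorem 4 remain true when $\tau$ is polynomial in $n$, or when the forecast is constant?

**Linear Programs.** We did not optimize the constants in the exponents. It also remains open how large an LP must be if it only approximates $P(I)$.

# Appendix

## A Additional Material for Section 5

### A.1 Proof of Theorem 2

Let $e$ be the common energy. We may assume $F\ge0$, since otherwise no schedule is feasible. Put $\kappa(t)=\min\{n,\lfloor F(t)/e\rfloor\}$. A schedule is feasible if and only if at most $\kappa(t)$ jobs are active in each step $t$.

A *slot* $A$ consists of a level $i\in[n]$ and a maximal interval $[\underline A,\overline A)$ of steps on which $\kappa\ge i$. There are at most $n\tau$ slots, and step $t$ lies in exactly $\kappa(t)$ of them.

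**Claim.** *A schedule is feasible if and only if there are a set $\mathcal A$ of at most $n$ slots, a permutation $\beta$ of $\mathcal A$, and a partition of the jobs into possibly empty sets $(X_A)_{A\in\mathcal A}$ with the following property. For each $A$, we have $\underline A\le\overline{\beta(A)}$, and the jobs of $X_A$ run without overlap inside $[\underline A,\overline{\beta(A)})$.*

(⇐) The number of jobs active at $t$ is at most
$$|\{A\in\mathcal A:\underline A\le t\}|-|\{A\in\mathcal A:\overline{\beta(A)}\le t\}|.$$
Since $\beta$ is a permutation, this is the number of slots of $\mathcal A$ that contain $t$. It is therefore at most $\kappa(t)$.

(⇒) Sort all starts and ends by time, with ends first in case of ties. Scan them while counting the running jobs. Pair each start that raises the count to $i$ with the next end that lowers it to $i-1$. If their times are $s<s'$, then at least $i$ jobs are active throughout $[s,s')$. So this interval lies in a slot of level $i$, to which we assign the pair. Let $\mathcal A$ consist of the slots that receive a pair.

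The pairs within a slot follow one another in time. For consecutive pairs, link the job whose end closes the first pair to the job whose start opens the second. Every job has at most one successor and at most one predecessor. Links go forward in time, so they partition the jobs into paths.

Each $A\in\mathcal A$ contains the first start of exactly one path, which we call $X_A$. It also contains the last end of exactly one path. Let $\beta(A)$ be the slot that contains the last end of $X_A$. This proves the claim.

**The dynamic program.** For each coloring $\chi$ of the slots from (F1), we build a digraph. Its nodes are $(X,Y)$ and $(X,Y,A,t)$. Here $X$ is the set of placed jobs, $Y$ is the set of used colors, $A$ is the first slot of the current cycle, and $t\in[\tau+1]$. There are four kinds of arcs.

- *Open a cycle:* $(X,Y)\to(X,Y\cup\{\chi(A)\},A,\underline A)$ if $\chi(A)\notin Y$.
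- *Place job $j$ at time $s$:* $(X,Y,A,t)\to(X\cup\{j\},Y,A,s+\ell_j)$ if $j\notin X$, $s\in S_j$, and $s\ge t$.
- *Move to slot $A'$:* $(X,Y,A,t)\to(X,Y\cup\{\chi(A')\},A,\underline{A'})$ if $\chi(A')\notin Y$ and $t\le\overline{A'}$.
- *Close the cycle:* $(X,Y,A,t)\to(X,Y)$ if $t\le\overline A$.

Every arc except a closing arc increases $|X|+|Y|$, and closing arcs are never consecutive. So the digraph is acyclic.

A path from $(\emptyset,\emptyset)$ to a node $([n],Y)$ describes a structure as in the claim, because slots of distinct colors are distinct. Conversely, every such structure gives a path when $\chi$ is injective on $\mathcal A$. Over all colorings, the paths thus generate exactly the feasible schedules.

Join the digraphs by a common source and a common sink. The result has $(4\mathrm e)^n n^{O(\log n)}\mathrm{poly}(n,\tau)\le11^n\mathrm{poly}(n,\tau)$ arcs, and reachability decides the instance. The unit source–sink flows form the convex hull of the paths and need one inequality per arc. Defining $z_{j,s}$ as the total flow on the arcs that place $j$ at $s$ maps them onto $P(I)$. ◀

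## B Additional Material for Section 6

### B.1 Proof of Lemma 3

Append a zero to every word and put $L=k+1$. Let $U_L$ consist of $|V|$ zeros. Define
$$\omega_p=(2q)^p,\qquad \Omega=\omega_{L+1},\qquad \mathrm{val}_p(x)=\sum_{i\le p}x_i\omega_i .$$
Then $\mathrm{val}_L=\mathrm{val}$. A geometric sum gives $0\le\mathrm{val}_{p-1}(x)<\omega_p/2$, and hence
$$|\mathrm{val}_p(x)-\mathrm{val}_p(x')|\le\omega_p/2\iff x_p=x'_p.\tag{1}$$

**Time steps.** For each $v\in V$ and $p\in[L+2]$, there is a *zone* $Z(v,p)$ of $H=3\Omega$ steps. These steps have *positions* $0,\dots,H-1$. Each zone is followed by one *gap* step. The zones with the same $p$ are consecutive and form *layer* $p$. The layers appear in increasing order.

**Jobs of energy $a$.** A *wire* from a zone $Z$ to a later zone $Z'$ has a *shift* $\delta\in\{0,\dots,H\}$. Its length is the distance between the first steps of $Z$ and $Z'$, minus $\delta$. It may start at any position $y\in\{\delta,\dots,H\}$ of $Z$, where $H$ denotes the gap. It then occupies

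- positions $y,\dots,H-1$ of $Z$,
- all steps between $Z$ and $Z'$, and
- positions $0,\dots,y-\delta-1$ of $Z'$.

We add the following wires for each player $v$.

- For each $p\le L+1$, a *straight wire* leads from $Z(v,p)$ to $Z(v,p+1)$. Its shift is $2\Omega$ if $p\le L$, and $1$ if $p=L+1$.
- For each $p\le k$ with $\mu_p(v)\ne v$, a *cross wire* leads from $Z(v,p)$ to $Z(\mu_p(v),p+1)$. Its shift is $2\Omega+\omega_p/2$.

At most two wires enter and at most two wires leave each zone. No cross wire enters or leaves a zone of the last two layers.

**Jobs of energy $b$.** For each $p\le L$ and each $\sigma\in U_p$, counted with multiplicity, we add two jobs:

- a *digit job* of length $2\Omega+\sigma\omega_p$ whose time window is layer $p$;
- a *complement job* of length $1+(q-1-\sigma)\omega_p$ whose time window is layer $L+2$.

The *filter* of $v$ has length $1$ and time window $Z(v,L+1)$.

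**Forecast.** Let $C=L+(q-1)\sum_{p\le L}\omega_p$, and note that $C\le H$. Let $w(t)$ count the wires for which $t$ lies strictly between their two zones. We set $F(t)=a\cdot w(t)+F'(t)$, where $F'$ is defined as follows.

- On gaps, $F'=0$.
- In the zones of layers $1,\dots,L$, we have $F'=\max\{2a,b\}$.
- In $Z(v,L+1)$, we have $F'=b$ at the positions $\mathrm{val}(x)$ with $x\in W_v$, and $F'=a$ elsewhere.
- In $Z(v,L+2)$, we have $F'=b$ at positions below $C$, and $F'=0$ elsewhere.

This finishes the construction, and property 1 is immediate. The wires counted by $w(t)$ are active at $t$ in every schedule. So a schedule is feasible if and only if the remaining active jobs always fit into $F'$. We now prove property 2.

(⇒) Consider a feasible schedule. Since $F'=0$ on gaps, each job of energy $b$ lies within one zone. Since $F'<a+b<2b$, it overlaps neither another job of energy $b$ nor a wire that enters or leaves this zone. Thus it runs after the entering wires and before the leaving wires.

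Two digit jobs have total length more than $H$. So each zone $Z(v,p)$ with $p\le L$ contains exactly one digit job. Let $x_{v,p}$ be its symbol and $s_{v,p}$ its starting position. The words $x_v$ have the prescribed profile. Let $s_{v,L+1}$ be the position of the filter of $v$. By the choice of $F'$, it lies in $\mathrm{val}(W_v)$ and is at most $C$.

The straight wires give
$$s_{v,1}\ge0\qquad\text{and}\qquad s_{v,p+1}\ge s_{v,p}+x_{v,p}\omega_p\quad(p\le L).\tag{2}$$
Hence $s_{v,L+1}\ge\mathrm{val}(x_v)$.

The last straight wire of $v$ confines the complement jobs in $Z(v,L+2)$ to the positions in $[s_{v,L+1},C)$. The total length of all complement jobs is $\sum_v(C-\mathrm{val}(x_v))$. Therefore $\sum_v s_{v,L+1}\le\sum_v\mathrm{val}(x_v)$.

It follows that all inequalities in (2) are tight, that is, $s_{v,p+1}=\mathrm{val}_p(x_v)$. In particular, $\mathrm{val}(x_v)\in\mathrm{val}(W_v)$. Since $\mathrm{val}$ is injective, $x_v\in W_v$.

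Finally, let $u=\mu_p(v)\ne v$. The cross wire from $Z(v,p)$ gives
$$\mathrm{val}_p(x_u)=s_{u,p+1}\ge s_{v,p}+x_{v,p}\omega_p-\omega_p/2=\mathrm{val}_p(x_v)-\omega_p/2.$$
The same holds with $u$ and $v$ exchanged. By (1), $x_{u,p}=x_{v,p}$. So the words form a solution.

(⇐) Let $(x_v)$ be a solution with the given profile. Place the jobs of energy $b$ as follows.

- In $Z(v,p)$ with $p\le L$, start a digit job for $x_{v,p}$ at position $\mathrm{val}_{p-1}(x_v)$. It ends at position $2\Omega+\mathrm{val}_p(x_v)\le H$.
- Start the filter of $v$ at position $\mathrm{val}(x_v)$.
- In $Z(v,L+2)$, run complement jobs for $x_{v,1},\dots,x_{v,L}$ back to back from position $\mathrm{val}(x_v)$. They end at position $C$.

The profile supplies exactly these jobs.

Start each wire when the job of energy $b$ in its first zone ends, or at position $\delta$ if that is later. A straight wire then ends exactly when the first job of energy $b$ in its second zone starts. A cross wire from $Z(v,p)$ to $Z(u,p+1)$ ends at position $\max\{0,\mathrm{val}_p(x_v)-\omega_p/2\}$. By (1), this is at most $\mathrm{val}_p(x_u)$.

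Thus, at each position, $F'$ has to power either one job of energy $b$ or only wires. In layers up to $L$, there are at most two such wires. In layer $L+1$, there is at most one. In layer $L+2$, there is at most one, and only at positions below $C$. In every case $F'$ suffices. ◀

### B.2 Proof of Theorem 4

Let $G$ have $m$ vertices and maximum degree four. Let $K\ge2^{16}$ be the least integer with $K^2\log K\ge64m$. Then $K^2=O(m/\log m)$.

Split the vertices into $K$ *groups* of size at most $s=\lceil m/K\rceil$. At most $4s$ edges touch each group. So we can greedily give each edge one of $8s$ tags such that edges touching a common group have different tags. Split the tags into $K$ *batches* of at most $\lceil8s/K\rceil$ tags each. This also assigns each edge to a batch.

Let $Y_{ij}$ be the set of vertices in group $i$ that are incident with an edge of batch $j$. Each tag contributes at most two vertices, so
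$$|Y_{ij}|\le2\lceil 8s/K\rceil\le16m/K^2+4\le\tfrac12\log K .$$
Hence the 3-colorings of $Y_{ij}$ can be encoded injectively by symbols from $\{0,\dots,K-1\}$.

We build a Word Agreement instance with $q=k=K$. It has one player per group and one per batch, each indexed by $\mathbb Z_K$. The involution $\mu_p$ exchanges group $i$ with batch $i+p$. The $p$-th symbol of both players encodes a coloring of $Y_{i,i+p}$.

- A group lists the words that arise from some assignment of three colors to its vertices.
- Batch $j$ lists the words that encode colorings of the sets $Y_{ij}$, $i\in\mathbb Z_K$, under which no edge of batch $j$ is monochromatic.

The lists can be computed in $K^{O(K)}$ time.

A proper coloring of $G$ gives a solution. Conversely, a solution colors every group, and every edge is checked by its batch. So a solution exists if and only if $G$ is 3-colorable.

We apply Lemma 3 to each of the at most $2^{3K^2}$ profiles. Each resulting instance has $\Theta(K^2)$ jobs and size $K^{O(K)}$. The graph is 3-colorable if and only if one of these instances has a feasible schedule. Solving all of them takes $2^{g(O(K^2))+O(K^2)}$ time. ◀

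## C Additional Material for Section 7

### C.1 Proof of Proposition 6

We may assume $F\ge0$. Call the starts and ends of jobs *events*. Fix an order of the $2n$ events in which each job starts before it ends. Let $\Lambda_i$ be the total energy of the jobs that have started but not ended after the first $i$ events.

We use the variables $u_{j,t}=\sum_{s\le t}z_{j,s}$, which determine $z$ linearly. Let $\theta_{i,t}$ indicate that event $i$ happens at time at most $t$. It equals $u_{j,t}$ or $u_{j,t-\ell_j}$ for the corresponding job $j$, where $u_{j,t}=0$ for $t\le0$.

The feasible schedules whose event times are nondecreasing along the fixed order are exactly the integer solutions of the following system:

- $u_{j,t}\le u_{j,t+1}$, with $u_{j,t}=0$ for $t<r_j$ and $u_{j,t}=1$ for $t\ge d_j-\ell_j+1$;
- $\theta_{i+1,t}\le\theta_{i,t}$ for all $i<2n$ and $t\in[\tau]$;
- $\theta_{i,t}\le\theta_{i+1,t}$ whenever $F(t)<\Lambda_i$.

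These are $O(n\tau)$ difference constraints with integer right-hand sides. The system is totally unimodular, so it describes the convex hull of these schedules. Every schedule follows some order. Now apply (F2). ◀

### C.2 Proof of Lemma 7

Suppose that $Q(X)$ is the image of a system with $R$ inequalities. We may assume $R<N^M$.

**Step 1: Supports.** Fix a preimage of each $x\in X$. Let $A_i\subseteq X$ be the set of labelings whose preimage satisfies inequality $i$ strictly, and let $A_0=X$.

Consider an affine function that is nonnegative on $Q(X)$. By Farkas' lemma, on the solutions of the system it equals a nonnegative constant plus a nonnegative combination of the $R$ slacks. Hence *the set of labelings in $X$ on which it is positive is a union of some of $A_0,\dots,A_R$.*

**Step 2: A nonnegative function.** Orient the edges of $G$ arbitrarily. Let $\Gamma$ be a set of $M$ integers that contains $\{-K/2,\dots,K/2\}$. We view $\zeta\in\Gamma^E$ as a flow and define
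$$f(\zeta)=1+\sum_{v\in V} f_v(\zeta),\qquad f_v(\zeta)=\begin{cases}0&\text{if the net outflow of }v\text{ is }0\text{ or }-1,\\-1&\text{if it is }K/2,\\K&\text{otherwise.}\end{cases}$$
Clearly $f(0)=1$.

We claim that $f\ge0$. This is immediate if some $f_v$ equals $K$. Otherwise, at most one vertex has outflow $K/2$, because the other $K-2$ vertices cannot absorb $K$ units.

For every $J\subseteq E$ with $|J|<\varepsilon M$, there is a flow $\zeta^J$ that vanishes on $J$ and has $f(\zeta^J)=0$. To obtain it, take the component of $G-J$ given by (F4). Within it, send one unit from one vertex to each of $K/2$ other vertices.

**Step 3: Cores.** Let $A$ be a set of labelings. A *core* of $A$ is a partial labeling $\alpha$, defined on a set $J$ of fewer than $\varepsilon M$ edges, for which there is a nonempty *witness* $A'\subseteq A$ with two properties:

- all members of $A'$ extend $\alpha$;
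- for every $J'\subseteq E\setminus J$, each labeling of $J'$ is extended by at most $N^{-|J'|/2}|A'|$ members of $A'$.

We claim that *at most $N^{(1-\varepsilon/2)M}$ members of $A$ extend no core of $A$.*

Let $A^*$ be the set of these members, and suppose that it is larger. Choose a partial labeling $\alpha$, with possibly empty domain $J$, that maximizes $N^{|J|/2}|A'|$. Here $A'$ consists of the members of $A^*$ that extend $\alpha$.

The maximum is at least $|A^*|$ and at most $N^{M-|J|/2}$. Hence $|J|<\varepsilon M$. By maximality, $A'$ has the second property of a witness. So $\alpha$ is a core that is extended by members of $A^*$, a contradiction.

**Step 4: Random translations.** For every edge $e$ and every label $u$, choose $y_e(u)\in\Gamma$ uniformly and independently. Write $y(x)=(y_e(x_e))_{e\in E}$.

Fix a core of some $A_i$, with domain $J$ and witness $A'$. Call it *hit* if some $x'\in A'$ satisfies $y_e(x'_e)=\zeta^J_e$ for all $e\notin J$.

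We apply (F5) to the random set $\{(e,u):e\notin J,\ y_e(u)=\zeta^J_e\}$ and to the sets $\{(e,x'_e):e\notin J\}$ for $x'\in A'$. Each pair $(e,u)$ is present with probability $1/M$. At most $N^{-|J'|/2}|A'|^2$ ordered pairs of members of $A'$ agree on a given set $J'\subseteq E\setminus J$. Thus
$$\frac{\Delta}{\mu^2}\le\sum_{\emptyset\ne J'\subseteq E\setminus J}\Big(\frac{M}{\sqrt N}\Big)^{|J'|}\le\Big(1+\frac M{\sqrt N}\Big)^M-1\le\frac{2M^2}{\sqrt N}.$$
So the core is missed with probability at most $\exp(-\sqrt N/(4M^2))$.

The sets $A_0,\dots,A_R$ have at most $(N+1)^{2M}$ cores in total. Since $N\ge M^{16}$ and $M$ is large, all of them are hit except with probability at most $M^{-M}/2$.

Let $X_y=\{x\in X:y(x)=0\}$. Its expected size is $|X|M^{-M}$. The outcomes in which some core is missed contribute at most half of this expectation. We can therefore fix $y$ such that all cores are hit and $|X_y|\ge|X|M^{-M}/2$.

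**Step 5: Counting.** The term $f_v(y(x))$ depends only on the view of $v$. So $x\mapsto f(y(x))$ is given by an affine function that is nonnegative on $Q(X)$. It is positive on $X_y$. By Step 1, each $x\in X_y$ lies in some $A_i$ on all of which the function is positive.

Suppose that $x$ extends a core of this $A_i$, with domain $J$. Let $x'\in A_i$ be a labeling that shows that the core is hit. On $J$, we have $y(x')=y(x)=0=\zeta^J$. Outside $J$, we have $y(x')=\zeta^J$ by the choice of $x'$. Hence $f(y(x'))=0$, a contradiction.

So $x$ extends no core of $A_i$. Step 3 now yields
$$(R+1)\,N^{(1-\varepsilon/2)M}\ge|X_y|\ge N^M M^{-2M}/2 .$$
By the choice of $c$, we have $M^{2M}\le N^{\varepsilon M/8}$. Thus $R+1\ge N^{3\varepsilon M/8}/2$, which implies the bound for large $K$. ◀

### C.3 Proof of Theorem 8

Put $q=M$ and $N=M^c$, so that a label consists of $c$ symbols. Properly color the edges of the cubic graph $G$ with five colors.

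The players are the vertices. The $k=5c$ word positions are the pairs $(i,j)\in[5]\times[c]$. The involution for $(i,j)$ exchanges the endpoints of every edge of color $i$ and fixes all other vertices. The list $W_v$ contains all words that are zero at the positions of the colors missing at $v$.

The solutions correspond bijectively to the $N^M$ labelings, and the word of $v$ corresponds to its view. For large $K$, there are at most $2^{5c(K+M)}\le M^M$ profiles. So some profile is shared by a set $X$ of at least $(N/M)^M$ labelings.

Apply Lemma 3 to this profile. As $k$ is constant, the resulting instance $I$ has $n=\Theta(M)$ jobs and $\tau=M^{O(1)}$. By property 2, projecting $P(I)$ onto the variables of the filters gives $Q(X)$, up to coordinates that are always zero. Lemma 7 yields
$$\mathrm{xc}(I)\ge M^{c\varepsilon M/4}=2^{\Omega(n\log n)}.\qquad◀$$

### C.4 Proof of Theorem 9

Let $K=n-1$ and $V=[K]$. Note that $N\ge n^{2c}\ge M^c$. Each vertex has $\phi=N^3$ possible views.

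**One equation.** We first fold all consistency conditions into a single sum, as in reductions to $k$-SUM (see [1]). Number the edges $0,\dots,M-1$ and orient them. For a view $w$ of $v$, put
$$h_v(w)=\sum_{i\text{ leaves }v}w_iN^i-\sum_{i\text{ enters }v}w_iN^i .$$
A sum $\sum_i\lambda_iN^i$ with integers $|\lambda_i|<N$ vanishes only if all $\lambda_i$ do. Hence $h_v$ is injective. For the same reason, a choice of one view per vertex comes from a labeling if and only if the values $h_v$ sum to zero.

Let $0=g_{v,1}<\dots<g_{v,\phi}$ be the values of $h_v-\min h_v$. Put $U=2N^M$ and $\Theta=-\sum_v\min h_v$. Then $g_{v,\phi}\le U$ and $0\le\Theta\le KU$. The labelings correspond to the choices $(i_v)\in[\phi]^K$ for which $S:=\sum_v g_{v,i_v}$ equals $\Theta$. Write $\Delta_{v,i}=g_{v,i+1}-g_{v,i}$.

**Construction.** Put $b_\ell=2U$, $\Psi=K(\phi-1)b_\ell$, $b_0=0$, and $b_c=2\Psi$. Every job has energy $e=2\Psi$.

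Time consists of blocks $T_1,\dots,T_K$, a first check step, blocks $T'_1,\dots,T'_K$, and a second check step. Each block has $\phi-1$ steps.

Job $v\in[K]$ is released at the first step of $T_v$. It has flexibility $\phi$ and length $K(\phi-1)+1$. With its $i_v$-th possible start, it is active in the steps $i\ge i_v$ of $T_v$, in all steps between $T_v$ and $T'_v$, and in the steps $i<i_v$ of $T'_v$. One further job of length one is fixed to the second check step.

The forecast is nonnegative and is defined as follows.

| Time step | Forecast |
|---|---|
| Step $i$ of $T_v$ | $ve+b_\ell-\Delta_{v,i}$ |
| First check | $Ke-\big(\Psi-\sum_v g_{v,\phi}+\Theta\big)$ |
| Step $i$ of $T'_v$ | $(K-v+1)e+b_\ell-2\Delta_{v,i}$ |
| Second check | $e-(\Psi-2\Theta)$ |

**Correctness.** Consider a step $i$ of $T_v$ or $T'_v$. If job $v$ is inactive, the loading speed binds and the battery gains $b_\ell$. If it is active, the battery gains $b_\ell-\Delta_{v,i}$ in $T_v$ and $b_\ell-2\Delta_{v,i}$ in $T'_v$. All these gains are nonnegative.

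Since $\Psi\ge2KU$, neither check step charges the battery. The total gain is at most $2\Psi$, so the capacity never binds. Summing the gains gives the following battery levels.

| Moment | Battery level |
|---|---|
| Before the first check | $\Psi-\sum_v g_{v,\phi}+S$ |
| After the first check | $S-\Theta$ |
| Before the second check | $(S-\Theta)+\Psi-2S$ |
| After the second check | $\Theta-S$ |

The level can drop only at the two checks. So a schedule is feasible if and only if $S=\Theta$.

Thus $P(I)$ is affinely isomorphic to $Q(X)$, where $X$ is the set of all labelings. Lemma 7 gives
$$\mathrm{xc}(I)\ge N^{\varepsilon M/4}=\phi^{\varepsilon K/8}\ge\phi^{\varepsilon n/16}.$$
The bounds on $\tau$ and on the numbers follow from the construction.

Finally, for fixed $n$ and large $N$, we have $|I|\le\phi^2$. Hence $\mathrm{xc}(I)\ge|I|^{\varepsilon n/32}$ for arbitrarily large instances with $n$ jobs, which excludes any bound of the form $f(n)\cdot|I|^{o(n)}$. ◀
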